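# No Hebb Rule of Fixed Degree Learns Half-Spaces from Polynomially Many Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning rules that predict by the sign of a polynomial of degree $K$ in the training labels, with coefficients that may depend in any way on the inputs. By duality, the same bounds govern the Tishby–Troyansky embedding, which represents an input by the labels that random hypotheses give it.

We first treat the classical perceptron, with uniform inputs in $\{\pm1\}^n$ and Gaussian weights. For polynomial sample size $m$, the best rule of degree one or two has error $\Theta(\sqrt{n/(n+m)}+1/n)$, and Hebb's own rule attains this order. The plateau at $1/n$ persists, up to powers of $\log m$, until $m$ is exponential in $n$.

Our main result is that no fixed degree gives a polynomial learner. For every $K$, large $d$ and small $\epsilon$, there are an input distribution and a prior on half-spaces in $\mathbb R^d$ for which every rule of degree $K$ needs $\exp(\min(d,1/\epsilon)^{c(K)})$ examples to reach error $\epsilon$. For the dual pair of distributions, the random embedding needs this many dimensions, even with separating surfaces of degree $K$. The bounds are for classification error, with noiseless labels and unrestricted coefficients.

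## 1 Introduction

A basic hope in learning, going back to Rosenblatt [14], is that a random representation chosen without reference to the target can make a problem easy. Tishby and Troyansky [16] gave this hope a precise form. They draw $M$ random hypotheses $h_j$ and $M$ random inputs $x_i$, and predict $h(x)$ by

$$\operatorname{sgn}\sum_{i,j}h(x_i)\,h_j(x_i)\,h_j(x).\tag{1}$$

They state that for "informative" classes this is $\epsilon$-accurate with $M$ polynomial in $1/\epsilon$ and the VC dimension. They conjecture that geometric concepts and neural networks are informative.

Formula (1) has two readings. As a function of the labels $h(x_i)$, it is a Hebb rule. As a function of the features $h_j(x)$, it is a half-space in a random embedding. We ask whether any formula of this kind can work, allowing the best possible coefficients and products of any fixed number of labels. The answer is negative even for half-spaces.

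Particular linear rules are well understood. Vallet [17] computed the learning curve of Hebb's rule with $m$ proportional to $n$. Ai, Lapanowski, Plan and Vershynin [1] bounded the additional error of a linear estimator on non-Gaussian inputs. Letey et al. [9] describe what linear attention extracts from a nonlinear teacher.

General lower bounds for embeddings have been of two other kinds. Yehudai and Shamir [18] and Kamath, Montasser and Srebro [5] bound the squared loss, which says nothing about the sign of a predictor. Ben-David, Eiron and Simon [3], and recently Patel [13] and Barzilai [2], exhibit classes with no exact low-dimensional embedding. Neither kind applies to the classification of half-spaces, which are already linearly separable.

In section 3 we find the optimal learning curve of linear and quadratic rules for a Gaussian perceptron on uniform Boolean inputs. The lower bound comes from a differential identity satisfied by every linear combination of such labels.

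The main result is in section 4. Rules of any fixed degree $K$ need stretched-exponentially many examples to learn unions of $K+1$ parallel slabs to inverse-polynomial error, under the uniform distribution. These concepts are half-spaces in polynomial dimension. In section 5 we return to the claims of [16] and to the limits of our results.

Both proofs use Kane's strong anticoncentration lemma [6]. Section 4 also adapts the local hyperconcentration argument of O'Donnell, Servedio and Tan [12] and of Kelley and Meka [7].

## 2 Preliminaries

**Definition 1 (Learning problem)** A problem consists of an instance space $(\mathcal X,\mathcal D)$ and a space $(\mathcal H,\mathcal P)$ of $\pm1$-valued hypotheses, each with a probability measure. The *dual problem* exchanges the two spaces. We set $\operatorname{sgn}0=1$.

**Definition 2 (Rules of degree $K$)** Given training inputs $y_1,\dots,y_m$ and a test input $x$, a *rule of degree $K$* chooses a real polynomial $F$ of degree at most $K$ without seeing the labels. It predicts $\operatorname{sgn}F(h(y_1),\dots,h(y_m))$. The optimal average error is

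$$\epsilon_K(m)=\mathbb E_{x,y_1,\dots,y_m\sim\mathcal D}\ \inf_F\ \Pr_{h\sim\mathcal P}\big[\operatorname{sgn}F(h(y_1),\dots,h(y_m))\ne h(x)\big].$$

Degree one includes (1), nearest-neighbor voting, and the low-degree Fourier algorithm [10]. It also includes kernel ridge regression with any kernel and ridge chosen independently of the labels. Bounded degree includes a fixed number of gradient steps, when the loss and the model are polynomials of fixed degree in the parameters.

**Definition 3 (Random embedding)** The *random embedding of dimension $M$* is $x\mapsto(h_1(x),\dots,h_M(x))$, with independent $h_j\sim\mathcal P$. Its *error at degree $K$* is the expectation, over the $h_j$ and a target $h\sim\mathcal P$, of the least classification error of a degree-$K$ polynomial threshold function of these features.

**Proposition 1** *The error at degree $K$ of the random embedding of dimension $M$ equals $\epsilon_K(M)$ for the dual problem.*

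**Proof:** Exchange inputs and hypotheses in Definition 2. □

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $c,C$ for positive constants that may change from line to line. The orthonormal Hermite polynomials are denoted by $H_k$. For a standard Gaussian $u$ and unit vectors $e,e'$,

$$\mathbb E\,H_k(\langle u,e\rangle)H_l(\langle u,e'\rangle)=\delta_{kl}\langle e,e'\rangle^k.$$

We use the Paley–Zygmund inequality and hypercontractivity [11]. The latter gives $\|p\|_4\le3^{k/2}\|p\|_2$ for Gaussian polynomials of degree $k$. It holds with $C^k$ in place of $3^{k/2}$ for independent copies of a fixed two-valued variable.

**Theorem 2 (Kane [6, Lemma 9])** *If $p\ne0$ is a polynomial of degree at most $D$ and $u,u'$ are independent standard Gaussian vectors, then $\Pr(|p(u)|\le\tau|\langle\nabla p(u),u'\rangle|)\le CD^2\tau$.*

**Lemma 3** *For a vector-valued polynomial $f$ of degree at most $D$, we have $\Pr(|\nabla f(u)|>\lambda|f(u)|)\le CD^2/\lambda$.*

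**Proof:** Assume $f\ne0$, and let $p=\langle\xi,f\rangle$ for an independent standard Gaussian $\xi$. Given $u$, the variable $\langle\nabla p,u'\rangle$ has second moment $|\nabla f|^2$ and fourth moment at most $9|\nabla f|^4$. Its modulus is therefore at least $|\nabla f|/2$ with probability at least $1/16$. Also $|p|\le6|f|$ except with probability $1/36$. Apply Theorem 2 with $\tau=12/\lambda$. □

## 3 Linear and quadratic rules for the perceptron

**Theorem 4 (The plateau)** *Let the inputs be uniform on $\{\pm1\}^n$, and let $h(y)=\operatorname{sgn}\langle w,y\rangle$ with $w$ standard Gaussian. Suppose $\ln(2m)\le n/2048$, and put $\ell=1+\ln m/\ln(n/\ln 2m)$. Then*

$$\frac{c}{\ell^{11}}\left(\sqrt{\frac n{n+m}}+\frac1n\right)\le\epsilon_2(m)\le\epsilon_1(m)\le C\left(\sqrt{\frac n{n+m}}+\frac1n\right).$$

*The upper bound is attained by Hebb's rule, $\operatorname{sgn}\sum_jh(y_j)\langle y_j,x\rangle$.*

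**Remark 1.** For $m\le n^a$, the factor $\ell$ is bounded in terms of $a$, so the bounds match. Since $\ell\le1+\ln m$, error $n^{-1-\beta}$ with $0<\beta\le11$ requires $m\ge\exp(cn^{\beta/11})$ for large $n$.

**Remark 2.** Support $w$ on $\lceil2048\ln 2m\rceil$ coordinates and condition on the other input coordinates. It follows that, in the same range of $m$, each rule of degree two has expected error at least $c/\ln^{12}(2m)$ on some half-space.

### 3.1 The lower bound

**Notation:** Put $\rho=\sqrt{8\ln(2m)/n}\le1/16$ and $a_j=\langle x,y_j\rangle/n$. By Hoeffding's and Markov's inequalities, the following hold together with probability at least $1/2$:

- any two of $x,y_1,\dots,y_m$ have inner product at most $\rho n$ in modulus;
- $\sum_j a_j^2\le4m/n$.

Fix such points, and change signs of coordinates so that $x=(1,\dots,1)$. Choose an odd $D\ge3$ with $D\le C\ell$ and

$$m^2(4\rho)^{D-1}\le1.\tag{2}$$

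Write $w=u+tx/\sqrt n$, where $u$ is standard Gaussian in $x^\perp$ and $t$ is an independent standard normal variable. The correct label is $\operatorname{sgn}t$. Write

$$y_j=a_jx+\sqrt{n(1-a_j^2)}\,e_j,\qquad b_j=\frac{a_j}{\sqrt{1-a_j^2}},\qquad s_j=\langle u,e_j\rangle.$$

The $e_j$ are unit vectors with $|\langle e_j,e_k\rangle|\le2\rho$ for $j\ne k$. Also $|b_j|\le2\rho$ and $|b|^2\le8m/n$.

Replacing $w$ by $-w$ flips all labels and preserves the terms of degree zero and two. If a rule is right at both $w$ and $-w$, its linear part

$$F(t,u)=\sum_j\gamma_j\operatorname{sgn}(s_j+b_jt)$$

has strictly the right sign. The rule's error is thus at least $\frac12\Pr(tF\le0)$. We may assume $|\gamma|=1$.

Let $p$ be the Hermite truncation of $\operatorname{sgn}$ to degree $D$. Set $P=\sum_j\gamma_jp(s_j+b_jt)$ and $Z=F-P$.

The idea is that the slope of $P$ across the boundary $t=0$ is controlled by its second derivatives along the boundary. By Lemma 3, these are controlled by $P$ itself. The score therefore cannot cross zero reliably near $t=0$.

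**Lemma 5** *Regard the Hessian $\nabla_u^2P$ as an $n\times n$ matrix. For some $\alpha$ with $|\alpha|\le D^{3/2}$,*

$$\partial_t(t\,\partial_tP)=\frac{\sqrt n}2\sum_iu_i(\nabla_u^2P)_{ii}+R,\qquad R=\alpha\sum_j\gamma_jb_jH_{D-1}(s_j+b_jt).\tag{3}$$

**Proof:** The equation $y_{ji}^2=1$ is equivalent to $ne_{ji}^2+2b_j\sqrt n\,e_{ji}=1$. Multiplying by $u_i$ and using $\sum_i u_i=0$ gives $\sum_iu_ie_{ji}^2=-2b_js_j/\sqrt n$. Hence, with $s=s_j+b_jt$,

$$\partial_t(t\,\partial_t\,p(s))-\frac{\sqrt n}2\sum_iu_ie_{ji}^2\,p''(s)=b_j\,(sp'(s))'.$$

For a polynomial $g$ of degree at most $D-2$, Gaussian integration by parts gives

$$\mathbb E[sp'g]=\mathbb E[p\cdot(s^2g-(sg)')]=\mathbb E[\operatorname{sgn}(s)(s^2g-(sg)')]=0.$$

The last equality holds because $sg$ vanishes at zero. Since $sp'$ is odd, it is a multiple of $H_D$. Comparing leading coefficients shows that the multiple has modulus at most $D$. Finally, $H_D'=\sqrt D\,H_{D-1}$. □

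**Lemma 6** *For $|t|\le1/D$, with norms taken over $u$,*

$$\|Z(0)\|_2\le\sqrt2,\qquad\|Z(t)-Z(0)\|_2\le C\sqrt{|t|},$$

$$\|R(t)\|_2\le CD^{3/2},\qquad\|P(t)-P(0)\|_2\le2\sqrt D\,|t||b|.$$

**Proof:** For every vector $g$ and degree $l$,

$$\Big\|\sum_jg_jH_l(s_j)\Big\|_2^2\le(1+m(2\rho)^l)|g|^2.\tag{4}$$

The factor is at most 2 for $l\ge D-1$. This bounds $Z(0)$. It also bounds the part of $Z(t)-Z(0)$ of degree above $D$, since $\|\operatorname{sgn}(\cdot+\tau)-\operatorname{sgn}\|_2^2\le2|\tau|$.

For the lower degrees, note that the $l$-th Hermite coefficient of $\psi(\cdot+\tau)-\psi$ is

$$\sum_{k\ge1}\frac{\tau^k}{k!}\sqrt{\frac{(l+k)!}{l!}}\ \hat\psi(l+k).$$

Take $\psi=\operatorname{sgn}-p$ or $\psi=H_{D-1}$, so that only $l+k\ge D-1$ contributes. For these $l,k$ and $|g|\le1$, inequalities (2) and (4) give $\|\sum_jg_jb_j^kH_l(s_j)\|_2\le\sqrt2$. The part of $\sum_jg_j[\psi(s_j+b_jt)-\psi(s_j)]$ of degree at most $D$ therefore has norm at most

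$$\sqrt2\sum_{k\ge1}\frac{|t|^k(D+k)^{k/2}}{k!}\le C|t|\sqrt D\le C\sqrt{|t|}.$$

This completes the bounds on $Z$ and $R$. For $P$, use Taylor's formula, $\|p^{(k)}\|_2\le D^{k/2}$, and $\sum_j|\gamma_jb_j|\le|b|$. □

**Lemma 7** $\Pr\big(|F(0,u)|\ge1/(2D)\big)\ge1/(64D)$.

**Proof:** Let $u'$ be an independent copy of $u$, and put $u_r=u\cos(\pi r/D)+u'\sin(\pi r/D)$. Consider

$$Y=\sum_{r=0}^{D-1}(-1)^rF(0,u_r)=\sum_j\gamma_j\psi_j,\qquad\psi_j=\sum_{r=0}^{D-1}(-1)^r\operatorname{sgn}\langle u_r,e_j\rangle.$$

The sequence of signs changes at most once and $D$ is odd, so $\psi_j=\pm1$ almost surely. The alternating sum annihilates trigonometric polynomials whose frequencies are odd and smaller than $D$. Hence $\psi_j$ has no Hermite component of degree below $D$.

The projection of $e_j$ on the span of at most three other $e_k$ has length at most $4\rho$. The conditional expectation of $\psi_j$, given the projections of $u,u'$ on that span, thus has $L^2$ norm at most $(4\rho)^D$.

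In $\mathbb EY^4$, the terms in which some index occurs exactly once therefore total at most $m^2(4\rho)^D\le1$. The other terms total at most 3. Likewise $\mathbb EY^2\ge1-m(4\rho)^D\ge1/2$. Paley–Zygmund gives $\Pr(|Y|\ge1/2)\ge1/64$. Each $u_r$ is distributed as $u$, so a union bound finishes the proof. □

**Proof of the lower bound in Theorem 4:** Let $E$ be the event of Lemma 7. Call $t_0\le1$ *admissible* if, for each $t\in(0,t_0]$, both $F(t,u)$ and $F(-t,u)$ have the sign of $F(0,u)$ with probability at least $1/(128D)$. One of those two signs is wrong, so $\Pr(tF\le0)\ge ct_0/D$.

Let $\kappa$ be a small constant. Each exceptional event below has probability at most $1/(1000D)$. For $t\le\kappa/D^3$, Lemma 6 and Chebyshev's inequality give $|Z(\pm t,u)-Z(0,u)|\le1/(8D)$ outside such an event. It remains to show that on $E$

$$|P(\pm t,u)-P(0,u)|\le|F(0,u)|/4.\tag{5}$$

The last bound of Lemma 6 gives (5), outside an exceptional event, for $t\le\kappa/(D^3(1+|b|))$. This value is admissible and yields the square-root term.

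Now take $t_0=\kappa/(nD^{10})$ and the nodes $t_0\cos(r/D)$, $0\le r\le4D$. Apply Lemma 3 to $P$ and to $\nabla_uP$ at each node, and use Lemma 6 and Markov's inequality. Outside four exceptional events,

$$|u|\le C\sqrt{nD},\qquad|Z(0,u)|\le C\sqrt D,$$

and at every node

$$|\nabla_u^2P|\le CD^8|P|,\qquad|R|\le CD^{5/2}.$$

Fix such a $u$ and let $S=\max_{|t|\le t_0}|P(t,u)|$. By (3), the polynomial $Q=\partial_t(t\partial_tP)$ satisfies $|Q|\le CnD^{17/2}(S+1)$ at the nodes. Bernstein's inequality for $Q(t_0\cos\theta)$ extends this to $[-t_0,t_0]$, at the cost of a factor 2.

Since $t\partial_tP=\int_0^tQ$, the same bound holds for $\partial_tP$. Hence

$$\max_{|t|\le t_0}|P(t,u)-P(0,u)|\le C\kappa D^{-3/2}(S+1).$$

For small $\kappa$ this implies $S+1\le2(|P(0,u)|+1)$, which on $E$ is at most $CD^{3/2}|F(0,u)|$. So (5) holds, $t_0$ is admissible, and the error is at least $c/(nD^{11})$. □

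### 3.2 The upper bound

**Proof of the upper bound in Theorem 4:** By symmetry take $x=(1,\dots,1)$, with $w=u+tx/\sqrt n$ as before. Hebb's score divided by $m$ is $\mu(w)+\xi$, where

$$\mu(w)=\mathbb E_y[\langle y,x\rangle\operatorname{sgn}(\langle w,y\rangle/\sqrt n)],\qquad\mathbb E[\xi^2\mid w]\le n/m.$$

Define $\mu_5$ by replacing $\operatorname{sgn}$ with its Hermite truncation $\alpha_1s+\alpha_3s^3+\alpha_5s^5$. For independent $y,y'$, the expectation of $\langle y,x\rangle\langle y',x\rangle$ given the products $y_iy_i'$ is $\langle y,y'\rangle$. Therefore

$$\|\mu-\mu_5\|_2^2=n\sum_{k\ge7}\widehat{\operatorname{sgn}}(k)^2\,\mathbb E\big(\langle y,y'\rangle/n\big)^{k+1}\le105/n^3.$$

So $|\mu-\mu_5|\le1/n$ except with probability $C/n$.

Put $\pi_k=\sum_i(w_i/\sqrt n)^k$, so that $\pi_1=t$. Direct expansion gives

$$\mu_5=t\big[\alpha_1+3\alpha_3\pi_2+\alpha_5(15\pi_2^2-10\pi_4)\big]-(2\alpha_3+20\alpha_5\pi_2)\pi_3+16\alpha_5\pi_5.$$

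At $\pi_2=1$, $\pi_4=0$, the bracket equals $\mathbb E|s|=\sqrt{2/\pi}$. Hence, except with probability $C/n$, it is at least $1/2$ and $\pi_2\le2$. An error then requires

$$|t|\le W:=C(|\pi_3|+|\pi_5|+|\xi|+1/n).$$

Let $|t|\le\sqrt n$ and $k\in\{3,5\}$. Given $t$, the sum $\sum_i w_i^k$ has mean $O(\sqrt n|t|)$. Its variance is $O(n)$ by the Gaussian Poincaré inequality. Thus $\mathbb E[W^2\mid t]\le C(1+t^2)\Delta^2$, where $\Delta=1/n+\sqrt{n/m}$. For $\Delta\le1$ the error is at most

$$C/n+\mathbb E\min\{1,\,C(1+t^2)\Delta^2/t^2\}\le C\Delta.$$

For $\Delta>1$ the claim is trivial. □

## 4 Rules of any fixed degree

**Definition 4 (Parallel slabs)** A *union of $k$ parallel slabs* is a concept that is positive at $y$ exactly when $\langle w,y\rangle$ lies in a given union of at most $k$ intervals.

We can now state the main theorem.

**Theorem 8 (No fixed degree suffices)** *For every $K\ge1$ there are $c,C,B_0>0$ with the following property. Let $B$ be an integer with $B_0\le B\le cn$, and let the inputs be uniform on $\{\pm1\}^n$. There is a prior on unions of $K+1$ parallel slabs such that*

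$$\epsilon_K(m)\ge B^{-C}\qquad\text{for every }m\le e^B.$$

**Corollary 9 (Half-spaces)** *Fix $K$, and let $\min(d,1/\epsilon)$ be large enough in terms of $K$. There are an input distribution on $\{\pm1\}^d$ and a prior on half-spaces such that $\epsilon_K(m)\le\epsilon$ implies*

$$m\ge\exp\big(\min(d,1/\epsilon)^{c(K)}\big),\qquad c(K)>0.$$

*For the dual problem, which also consists of half-spaces, a random embedding with error at most $\epsilon$ at degree $K$ needs at least this dimension.*

**Proof:** On the cube, a union of $K+1$ parallel slabs is the sign of a polynomial of degree at most $2K+2$. Represent each input by its monomials of at most that degree, with $n=\lfloor d^{1/(2K+2)}\rfloor-1$, and pad with ones. Take $B=\lfloor\min(cn,(2\epsilon)^{-1/C})\rfloor$, and apply Theorem 8 and Proposition 1. □

The idea of the proof is to flip the target on a very thin slab around the test point. A correct rule must reverse its prediction, so the flip must change the score by at least the score's whole magnitude. We construct a random yardstick $N$ and show that the change is much smaller than $N$. On the other hand, the score is not much smaller than $N$ on some rapidly alternating concept. Because the degree is $K$, the same is then true on a union of only $K$ slabs.

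**Notation:** Constants now depend on $K$, and $B$ is large. Put $e_0=x/\sqrt n$ and $e_j=y_j/\sqrt n$. With probability at least $1/2$, all their pairwise inner products are at most $1/(8K)$ in modulus. Fix such points. Each $e_j$ then has squared distance at least $1/2$ from the span of any $4K$ others.

Let $w$ be standard Gaussian and $s_j=\langle w,e_j\rangle/B$. All functions of one variable in this section are $2\pi$-periodic. Encoding labels by $0$ and $1$, the score on labels $z(s_j)$ is

$$F(z)=\sum_{k=0}^K\Phi_k(z,\dots,z),\qquad\Phi_k(f_1,\dots,f_k)=\sum_{j_1,\dots,j_k=1}^m\gamma_{j_1\dots j_k}\prod_lf_l(s_{j_l}).$$

The arrays $\gamma$ are symmetric and vanish on repeated indices. Normalize so that $\sum\gamma^2=1$, replacing the zero score by the constant 1 if necessary. Then $\sum|\gamma|\le e^{KB}$.

For a tuple $A$ of $a$ indices and $\omega\in\mathbb Z^b$, with $a+b\le K$, define

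$$\Psi_{A,\omega}(w)=\sum_{j_1,\dots,j_b}\gamma_{A,j_1\dots j_b}\exp\Big(i\sum_l\omega_ls_{j_l}\Big).$$

For an integer *scale* $\Omega\ge B$, let $\Psi$ be the vector of these functions with all $|\omega_l|\le\Omega$, and put $N_\Omega=|\Psi|$. This increases with $\Omega$. The coordinates with $b=0$ show that $N_\Omega\ge1$.

At scale $\Omega$, put $\delta=\Omega^{-2K-12}$ and $\Lambda=\Omega^{2K+15}$. Write

$$w=\sqrt{1-\delta^2}\,w_0+\delta w',$$

with $w_0,w'$ independent standard Gaussians. Let $\mathbb E'$ and $\|\cdot\|'_p$ refer to $w'$ alone, and put $v=\mathbb E'\Psi$.

Call a function *slow* if its Fourier spectrum lies in $[-\Omega,\Omega]$, and *fast* if its spectrum avoids $[-\Lambda,\Lambda]$. Let $g$ be a product of one fast function and at most three slow ones, all bounded by $C$. Its spectrum avoids $[-\Lambda/2,\Lambda/2]$. Given $w_0$ and at most $4K$ of the other $s_l$, the variable $s_j$ is Gaussian with variance at least $\delta^2/(2B^2)$. So the conditional expectation of $g(s_j)$ has modulus at most

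$$C\sum_{|\omega|>\Lambda/2}e^{-\delta^2\omega^2/(4B^2)}\le e^{-\Omega^3}.\tag{6}$$

A quantity is *negligible* if it is $O(e^{-\Omega})$. The moments expanded below have total coefficient mass at most $Ce^{4KB}$, so the terms covered by (6) have a negligible sum.

Finally, fix the scales $\Omega_0=2B$ and $\Omega_{i+1}=2\Omega_i^{2K+15}$ for $0\le i\le K$. All are at most $B^C$. The yardstick is $N=N_{\Omega_K}$.

The theorem follows from three lemmas.

**Lemma 10 (Local constancy)** *At any scale $\Omega\ge B$, with probability at least $1-1/B$ over $w_0$,*

$$\Big(\sum_\alpha\big(\|\Psi_\alpha-v_\alpha\|'_4\big)^2\Big)^{1/2}\le\Omega^{-2K-1}|v|\qquad\text{and}\qquad|v|\ge1/2,\tag{7}$$

*where $\alpha$ runs over the coordinates of $\Psi$. We call such $w_0$ good.*

**Lemma 11 (Thin flips)** *Let $z$ be $0/1$-valued and constant on each interval of a partition $\{I_r\}$ of the period, with lengths at most $\eta$. Let $z^*$ be $z$ flipped on the interval containing $s_0$. There is an event $E$ of probability at least $1-C/B$, the same for all $z$ and all partitions, such that*

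$$\mathbb E\big[\mathbf 1_E\,|F(z^*)-F(z)|^2/N^2\big]\le B^C\sqrt\eta+Ce^{-B}.$$

**Lemma 12 (Large scores)** *There is a family $\mathcal Z$ of at most $B^C$ step functions with values $0,1$, depending only on $B$ and $K$, each with at most $B^C$ jumps per period, such that*

$$\Pr\Big(\max_{z\in\mathcal Z}|F(z)|\ge B^{-C}N\Big)\ge c.$$

**Proof of Lemma 10:** Let $Q$ be the Hermite truncation of $\Psi$ to degree $D=\Omega^3$. Each coordinate of $\Psi$ is a combination of characters $e^{i\langle\xi,w\rangle}$ with $|\xi|\le\Omega$. The Hermite tail of such a character has $L^4$ norm at most

$$\sum_{k>D}(\sqrt3\,\Omega)^k/\sqrt{k!}\le2^{-D}.$$

The coefficient mass over all coordinates is at most $C\Omega^Ke^{KB}$. By Markov's inequality, $\sum_\alpha\|\Psi_\alpha-Q_\alpha\|'_4\le2^{-D/4}$ except with probability $2^{-D/4}$.

Let $\bar Q(w_0)=\mathbb E'Q$, a polynomial of degree at most $D$. The degree-$k$ Hermite component of $Q$ in $w'$ has $L^2$ norm

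$$\Big(\frac{\delta}{\sqrt{1-\delta^2}}\Big)^k\frac{|\nabla^k\bar Q(w_0)|}{\sqrt{k!}}.$$

Apply Lemma 3 to $\nabla^k\bar Q$ for each $k<D$, treating complex coordinates as pairs of real ones. Except with probability $1/(2B)$, we get $|\nabla^k\bar Q|\le(CBD^3)^k|\bar Q|$ for all $k$. Hypercontractivity and Minkowski's inequality then give

$$\Big(\sum_\alpha\big(\|Q_\alpha-\bar Q_\alpha\|'_4\big)^2\Big)^{1/2}\le\sum_{k\ge1}(C\delta BD^3)^k|\bar Q|\le\tfrac14\Omega^{-2K-1}|\bar Q|.$$

Thus the left side $\sigma$ of the first inequality in (7) is at most $\frac14\Omega^{-2K-1}|v|+3\cdot2^{-D/4}$. Since $|\Psi|\ge1$ everywhere, $1\le|v|+\sigma$. Both claims follow. □

**Proof of Lemma 11:** Enlarge the probability space to carry a decomposition of $w$ at each scale $\Omega_0,\dots,\Omega_K$. Let $E$ be the event that at each of these scales $w_0$ is good and $N_\Omega\ge|v|/2$. By (7) and Chebyshev's inequality, $\Pr(E)\ge1-C/B$.

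Let $I$ be the interval containing $s_0$. By multilinearity and symmetry, $F(z^*)-F(z)$ is a sum of at most $C$ terms $\pm\Phi_k(\mathbf 1_I,f_2,\dots,f_k)$, with each $f_l\in\{z,\mathbf 1_I\}$.

Let $V_i$ be the de la Vallée Poussin operator whose Fourier multiplier is 1 for $|\omega|\le\Omega_i/2$ and 0 for $|\omega|\ge\Omega_i$. Its norm on $L^1$ and on $L^\infty$ is at most 3. Split every argument of $\Phi_k$ using

$$1=V_0+\sum_{i=0}^K(V_{i+1}-V_i)+(1-V_{K+1}).$$

This gives at most $C$ terms $X=\Phi_k(g_1,\dots,g_k)$, with $|g_l|\le6$ and $\int|g_1|\le6\eta$.

There are $K+1$ middle pieces and at most $K$ arguments, so each term omits some piece $V_{i+1}-V_i$. At the scale $\Omega=\Omega_i$, every argument of that term is either slow or fast. Since $N\ge|v|/2$ on $E$, it suffices to show for good $w_0$ that

$$\mathbb E'X^2\le B^C\sqrt\eta\,|v|^2+Ce^{-B}.\tag{8}$$

Write $X=\sum_AP_Aq_A$. Here $A$ is the tuple of indices in the fast positions, $q_A$ is the product of the fast factors, and

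$$P_A=\sum_\omega\Psi_{A,\omega}\prod_{l\text{ slow}}\hat g_l(\omega_l).$$

Put $W_A=\sum_\omega|\Psi_{A,\omega}|^2$. Cauchy–Schwarz and Parseval give $P_A^2\le CW_A$, and $P_A^2\le C\eta W_A$ if $g_1$ is slow. By (7),

$$\sum_A\|W_A\|'_2\le\sum_\alpha\big(\|\Psi_\alpha\|'_4\big)^2\le4|v|^2.$$

Expand $X^2$ and condition on $s_0$, which fixes the functions $g_l$. If $A'$ is not a permutation of $A$, some index carries exactly one fast factor, and (6) applies. Up to a negligible quantity, therefore,

$$\mathbb E'X^2\le K!\sum_A\mathbb E'[P_A^2q_A^2].$$

If $g_1$ is slow, this is at most $C\eta|v|^2$.

If $g_1$ is fast, then $q_A^2\le Cg_1(s_j)^2$, where $j$ is the first index of $A$. Given $w_0$ and $s_0$, the density of $s_j$ modulo $2\pi$ is at most $CB/\delta$. Hence $\mathbb E'g_1(s_j)^4\le CB\eta/\delta$, and Cauchy–Schwarz bounds the sum by $C\sqrt{B\eta/\delta}\,|v|^2$. This proves (8). □

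**Proof of Lemma 12:** Work at the scale $\Omega=\Omega_K$. Let $\mathcal F$ consist of the functions

$$f=\frac12+\frac{\phi_1+\dots+\phi_k}{4K},\qquad0\le k\le K,$$

where each $\phi_l$ is $1$, $\cos\omega s$ or $\sin\omega s$, with $1\le\omega\le\Omega$ and repetitions allowed. These functions are slow and take values in $[1/4,3/4]$.

*Step 1: some $f\in\mathcal F$ detects $v$.* For slow $f$ and any $q$, expand over sets $A$ of at most $K$ indices:

$$F(f+q)=\sum_A(T_f\Psi)_A\prod_{j\in A}q(s_j),$$

$$(T_f\Psi)_A=\sum_b\frac{(|A|+b)!}{b!}\sum_{\omega\in\mathbb Z^b}\Psi_{A,\omega}\prod_l\hat f(\omega_l).$$

The linear map $T_f$ has norm at most $C$ for $f\in\mathcal F$.

The map $f\mapsto T_fv$ is a vector-valued polynomial of degree at most $K$ in $2\Omega+1$ variables. The set $\mathcal F$ is the simplex grid on which Newton's interpolation formula determines it. That formula has at most $C\Omega^K$ terms, each involving a difference of order at most $K$. So every coefficient of the polynomial, in the variables $\hat f(\omega)$, has norm at most $C\Omega^K\mu$, where $\mu=\max_{f\in\mathcal F}|T_fv|$.

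The entries $v_{A,\omega}$ are symmetric in $A$ and in $\omega$. Up to bounded factors, they are the entries of these coefficients. There are at most $C\Omega^K$ coefficients, and hence

$$|v|\le\Omega^{2K}\mu.\tag{9}$$

Fix a good $w_0$ and an $f$ attaining $\mu$, and put $G=T_f\Psi$. By Jensen's inequality, (7) and (9),

$$\mathbb E'|G|^2\ge\mu^2,\qquad\mathbb E'|G|^4\le16\mu^4,\qquad\mu\ge\Omega^{-2K}/2.\tag{10}$$

*Step 2: each $f$ is the slow part of a Boolean function.* We use pulse-width modulation. Let $z_f(s)=1$ when the fractional part of $\Lambda s/\pi$ is less than $f(s)$, and let $z_f(s)=0$ otherwise. Since $|f'|<\Lambda/\pi$, this function has $4\Lambda$ jumps per period. Set $\mathcal Z=\{z_f:f\in\mathcal F\}$.

The Fourier series of the indicator of an interval gives, with bounded convergence almost everywhere,

$$z_f(s)-f(s)=\sum_{k\ne0}\frac{1-e^{-2\pi ikf(s)}}{2\pi ik}\,e^{2ik\Lambda s}.$$

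We have $|f|\le1$ on the strip $|\operatorname{Im}s|\le1/\Omega$. Shift the contour in each term to the appropriate edge of the strip. At any frequency $|\omega|\le\Lambda$, the Fourier coefficient of $z_f-f$ is then at most

$$\sum_{k\ne0}e^{2\pi|k|-|k|\Lambda/\Omega}\le e^{-\Omega^3}.$$

Thus $z_f=f+q+O(e^{-\Omega^2})$ uniformly, with $q$ real, fast and bounded by 2. In particular, $F(z_f)$ differs negligibly from

$$Y=F(f+q)=\sum_AG_A\prod_{j\in A}q(s_j).$$

*Step 3: moments.* In $\mathbb E'Y^2$, the terms with $A\ne A'$ are negligible by (6). Since $z_f^2=z_f$,

$$q^2=f(1-f)+(1-2f)q+O(e^{-\Omega^2}).$$

The coefficient $G_A$ involves no $s_j$ with $j\in A$, so (6) also removes the terms containing $(1-2f)q$. As $f(1-f)\ge3/16$, we get $\mathbb E'Y^2\ge c\mu^2$ from (10).

In $\mathbb E'Y^4$, inequality (6) removes every quadruple of sets in which some index occurs exactly once. To bound the rest, take independent $\zeta_j$ equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. They have mean 0 and variance 1, and their third and fourth moments exceed 1. By hypercontractivity, the sum of $|G_{A_1}G_{A_2}G_{A_3}G_{A_4}|$ over the remaining quadruples is at most

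$$\mathbb E_\zeta\Big(\sum_A|G_A|\prod_{j\in A}\zeta_j\Big)^4\le C|G|^4.$$

So $\mathbb E'Y^4\le C\mu^4$. By Paley–Zygmund, $|F(z_f)|\ge c\mu$ with conditional probability at least $c$. By (7) and (9), $N\le2|v|\le B^C\mu$ except with conditional probability $C/B$. Averaging over good $w_0$ proves the lemma. □

**Proof of Theorem 8:** The jumps of the functions in $\mathcal Z$ cut $(-\pi,\pi]$ into $R\le B^C$ cells. On $0/1$-valued functions constant on these cells, $F$ is a multilinear polynomial of degree at most $K$ in $R$ bits.

Let $\mathcal U$ be the set of indicators of unions of at most $K$ cells. Möbius inversion gives, almost surely,

$$\max_{z\in\mathcal Z}|F(z)|\le(2R+1)^K\max_{z\in\mathcal U}|F(z)|.$$

By Lemma 12 there are constants $c_1,C_1$ such that, with probability at least $c_1$,

$$\max_{z\in\mathcal U}|F(z)|\ge B^{-C_1}N.\tag{11}$$

Subdivide the cells into at most $R+2\pi/\eta$ intervals of length at most $\eta=B^{-C_2}$. For large $C_2$, Lemma 11, Markov's inequality and a union bound show that, with probability at least $1-C/B$,

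$$|F(z^*)-F(z)|<B^{-C_1}N\qquad\text{for all }z\in\mathcal U.\tag{12}$$

Let $\mathcal G$ consist of the members of $\mathcal U$ and all their flips on one small interval. Then $|\mathcal G|\le B^C$, and each member is the indicator of at most $K+1$ intervals in $(-\pi,\pi]$.

The prior draws a standard Gaussian $w$ and a uniform $z\in\mathcal G$. The target is positive at $y$ exactly when $\langle w,y\rangle/(B\sqrt n)$ lies in one of the intervals of $z$. This prior does not depend on the sample or on the rule.

Since $m\le e^B$, all $|s_j|$ are less than $\pi$ except with probability $C/B$. In that case the true labels are $z(s_j)$. With probability at least $c_1/2$ over $w$, this holds together with (11) and (12).

For such $w$, some $z\in\mathcal U$ has $|F(z^*)-F(z)|<|F(z)|$. The rule gives the same prediction for $z$ and $z^*$, whose labels at $x$ differ. It therefore errs on a member of $\mathcal G$.

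The sample condition had probability at least $1/2$, so $\epsilon_K(m)\ge c_1/(4|\mathcal G|)\ge B^{-C}$. □

## 5 Discussion

### 5.1 Geometric interpretation

The plateau comes from two facts: a label depends only on the direction of $w$, and every input coordinate satisfies $y_i^2=1$. Together they give (3), in which a score can have a slope across the true boundary only if it fluctuates along that boundary. Gaussian inputs satisfy no such coordinate equation. For them the mean Hebb vector is exactly parallel to $w$, and there is no plateau.

The obstruction in section 4 is different. Its proof uses only the near-orthogonality of the inputs, so it applies equally to the uniform distribution on the sphere.

### 5.2 Relation to "informative" classes

The perceptron of Theorem 4 has direct and dual VC dimension at most $n$. If it were informative, Theorem 5 of [16], with accuracy and confidence parameters $n^{-2}$, would give rule (1) average error $O(n^{-2})$ at polynomial $M$. The true error is $\Omega(1/n)$. So that theorem and the conjecture that geometric concepts are informative cannot both hold.

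The difficulty is in the proof of their Lemma 8. It replaces the fraction of an error shell that agrees with $h$ at a particular input by its average over inputs. Our results show that no change of coefficients repairs this. For half-spaces under general distributions, no fixed increase in degree does either.

### 5.3 Relation to "learning curves"

All the problems considered here can be learned from polynomially many examples by linear programming. The lost accuracy is due entirely to the way the rule uses the labels. Support vector machines, boosting and label-dependent model selection do not have bounded degree in general, and our bounds do not cover them.

Our superpolynomial bounds require the error to tend to zero, and for these classes this is unavoidable. Under the uniform distribution, the low-degree algorithm learns any function of $k$ half-spaces from $n^{O(k^2/\epsilon^2)}$ examples [8]. For fixed $K$ and $\epsilon\le1/\log n$, this is $\exp(\operatorname{poly}(1/\epsilon))$, the same form as our lower bound. We have not optimized the exponents, and $c(K)$ decreases rapidly with $K$.

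Two questions remain open. We do not know whether some fixed degree reaches every inverse-polynomial error on the particular perceptron of section 3 with polynomially many examples. Nor do we know how fast the degree must grow with $d$ for a polynomial learner of general half-spaces.
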